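# How Fast Can Any $k$-means Method Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-means method stops when it reaches a *stable* clustering, one in which every point is served by its nearest centroid. We show that, under standard assumptions, the time needed to reach such a clustering by any algorithm is essentially quadratic in the number of points. Our main result is an unconditional reduction: every local search problem with $T$ objective values can be encoded by roughly $\sqrt T$ points, so that every stable 2-clustering of them reveals a solution. Assuming the Strong Exponential Time Hypothesis and the hardness of Learning with Errors, it follows that no algorithm finds a stable 2-clustering of $n$ points in $\mathbb R^d$ in time $n^{2-\delta}d^{O(1)}$. This holds even if a whole iteration of the $k$-means method is charged unit time. We match the bound with a deterministic variant of the method that runs in time $n^2(kd\log n)^{O(1)}$ on every input, regardless of its spread.

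## 1 Introduction

Let $X$ be a multiset of $n$ points in $\mathbb R^d$. A *$k$-clustering* of $X$ is a partition $\mathcal S=(S_1,\dots,S_k)$ into nonempty clusters. The *center* $c_i$ of $S_i$ is its centroid, and the *cost* of the clustering is $\phi(\mathcal S)=\sum_i\sum_{x\in S_i}\|x-c_i\|^2$. The *$k$-means method* of Lloyd [14] lowers the cost by repeating the following step until nothing changes.

**Definition 1.1** *Given $k$ centers, a* $k$-MEANS step *assigns every point to its nearest center, with ties going to the lowest index, and returns the sizes and centroids of the resulting clusters. A clustering is* stable *if the $k$-MEANS step applied to its centers reproduces it.*

The speed of this particular way of reaching a stable clustering has been studied extensively. Counting Voronoi partitions bounds the number of steps by $n^{O(kd)}$ [11]. Har-Peled and Sadri [9] showed that $\Omega(n)$ steps may be needed. This was raised to $2^{\Omega(\sqrt n)}$ by Arthur and Vassilvitskii [2], and to $2^{\Omega(n)}$, in the plane, by Vattani [20]. The smoothed number of steps is polynomial [1], while predicting the output of the method is PSPACE-complete [17].

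These lower bounds concern one trajectory. They leave open that a better seeding, a better data structure or a different update rule always reaches a stable clustering in near-linear time. Indeed, Har-Peled and Sadri [9] proved that a small change makes a large difference. Their algorithm SINGLEPNT, which reassigns one point at a time, stops after $O(kn^2\Delta^2)$ steps, where $\Delta$ is the spread of $X$. Each of these steps may need a scan of the input. On the other side, finding a local optimum of Hartigan's method is PLS-hard [15]. That is a stronger requirement than stability, and its hardness says nothing about stable clusterings.

**Our contribution.** We determine the exponent of $n$ in the complexity of finding a stable clustering, among algorithms that are polynomial in the dimension. The exponent is 2. The lower bound is conditional, and the upper bound is not.

In Section 2, we show that stable 2-clusterings can express arbitrary local search. An instance given by circuits of size $s$, whose objective takes $T$ values, becomes a multiset of $T^{1/2+\delta}s^{O(1)}$ points in dimension $s^{O(1)}$. *Every* stable 2-clustering of these points yields a solution (Theorem 2.1).

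In Section 3, we deduce that no algorithm runs in time $n^{2-\delta}d^{O(1)}$, even for $k=2$, and even if $k$-MEANS steps from centers of its choice cost unit time (Theorem 3.1). This assumes the Strong Exponential Time Hypothesis and a cryptographic primitive that is known to follow from Learning with Errors. We know of no earlier superlinear time lower bound for this problem that applies to all algorithms.

In Section 4, we give a deterministic algorithm that finds a stable $k$-clustering of any input in $O(k^4d^5n^2\log^3n)$ time, with cost no larger than that of any clustering it is given (Theorem 4.1). In Section 5, we discuss the assumptions and list some open problems.

## 2 Lower Bound Construction for Two Clusters

We use the following quantitative form of local search in the sense of Johnson *et al.* [12].

**Definition 2.1** *A* local search instance *of size $s$ and range $T$, where $2\le T\le 2^s$, is a pair of Boolean circuits with at most $s$ gates each (inputs included), computing*
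$$P:\{\pm1\}^m\to\{0,\dots,T-1\}\quad\text{and}\quad \mathrm{next}:\{\pm1\}^m\to\{\pm1\}^m .$$
*A* solution *is a string $x$ with $P(\mathrm{next}(x))\le P(x)$.*

Iterating $\mathrm{next}$ finds a solution within $T$ steps. Our construction rests on the fact that the cost of a 2-clustering is quadratic in the cluster sums, so $w$ points can store about $w^2$ units of cost. We give each digit of $P$ its own group of points, whose size is about the square root of the weight of that digit. Most of the work goes into excluding unintended stable clusterings.

**2.1 Splitting the Objective into Digits.** We first make the circuits shallow.

**Lemma 2.1** *In time $s^{O(1)}$, an instance can be replaced by one of size $s^{O(1)}$, depth $O(\log s)$ and range $O(sT)$, each of whose solutions contains a solution of the original.*

*Proof.* Take the circuit that computes $P(x)$, $\mathrm{next}(x)$ and $P(\mathrm{next}(x))$. List its $q\le3s$ gates in topological order, starting with the $q_0\ge1$ gates of $P(x)$. A string of the new instance is a triple $(x,i,w)$ with $w\in\{\pm1\}^q$. It is *valid* if $q_0\le i\le q$ and the first $i$ entries of $w$ are the values of the first $i$ gates. This can be checked for all gates in parallel.

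The new objective is $0$ on invalid strings. On valid strings it is $2^rP(x)+i$, where $2^r$ is the least power of two above $q$ and $P(x)$ is read from $w$. The new successor sends an invalid string to a fixed valid one. On a valid string with $i<q$ it evaluates one more gate. If $i=q$ it returns $(\mathrm{next}(x),q_0,w')$, copying $\mathrm{next}(x)$ and the gate values $w'$ of $P(\mathrm{next}(x))$ from $w$. All of this takes depth $O(\log s)$. A solution must be valid, with $i=q$ and $P(\mathrm{next}(x))\le P(x)$. ∎

From now on the circuits have depth $O(\log s)$. Fix a power of two $B$ with $2\le B\le 2^s$, and let $L=\lceil\log_BT\rceil$. The notation $O^*(\cdot)$ hides a factor $(Bs)^{O(1)}$. Until Theorem 2.1, all hidden exponents are absolute constants.

Let $p_j(x)=\lfloor P(x)/B^{j-1}\rfloor$, so that $p_{L+1}=0$. For each *level* $j=1,\dots,L$, define the *score*
$$g_j(x,x')=p_j(x)-B\,p_{j+1}(x'),\quad\text{truncated to the interval }[-1,B].$$
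Given strings $o=(o_1,\dots,o_L)$, put $o_0=\mathrm{next}(o_1)$ and $o_{L+1}=(1,\dots,1)$. The *proposal* $\pi_j(o)$ is whichever of $o_{j-1}$ and $o_{j+1}$ has the larger value of $P$, the former in case of a tie. Scores and proposals have circuits of size $s^{O(1)}$ and depth $O(\log s)$.

**Lemma 2.2** *If $g_j(\pi_j(o),o_{j+1})\le g_j(o_j,o_{j+1})$ for every level $j$, then $o_1$ is a solution.*

*Proof.* We show that $p_{j+1}(o_j)\le p_{j+1}(o_{j+1})$ for $j=L,\dots,0$. The case $j=L$ is trivial, and the case $j=0$ is the claim.

Suppose the inequality holds for some $j\ge1$. Then $g_j(o_j,o_{j+1})\le B-1$. Since $P(\pi_j(o))\ge P(o_{j+1})$, we also have $g_j(\pi_j(o),o_{j+1})\ge0$. Hence both scores lie in $[0,B-1]$, and neither was truncated. Therefore $p_j(o_{j-1})\le p_j(\pi_j(o))\le p_j(o_j)$. ∎

**2.2 A Continuous Objective.** Let
$$\mathrm{rd}(x)=1-\tfrac12x^2(1-x)^2,\qquad \mathrm{sq}(y)=\tfrac12(3y-y^3).$$
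The first polynomial maps $[-1,1]$ into itself with $|\mathrm{rd}'|\le6$, and sends $-1,0,1$ to $-1,1,1$. The second maps $[-2,2]$ into $[-1,1]$ and fixes $\pm1$.

In the circuits for $g_j$ and $\pi_j$, pass each input through a gate $\mathrm{rd}$. Replace each Boolean gate with arguments $y,y'$ by $M(\mathrm{sq}(y),\mathrm{sq}(y'))$, where $M$ is its multilinear extension. The value of a score is an affine function of its output bits. We obtain polynomials $\hat g_j$ and $\hat\pi_j$ that extend $g_j$ and $\pi_j$ and read an input $0$ as $1$.

Since the depth is logarithmic, there is an integer $\Gamma=s^{O(1)}$ with the following property on the cube. Every partial derivative of $\hat g_j$ is at most $\Gamma B$ in absolute value, and every partial derivative of the vector $\hat\pi_j$ has $\ell_1$-norm at most $\Gamma$. Put $\beta=1/(100m)$, let $\rho$ be the least power of four that is at least $20\Gamma B/\beta$, and put
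$$\alpha=\frac{\beta}{20\Gamma\rho},\qquad \eta=\frac\alpha2,\qquad \Lambda=1000\,m\,(\Gamma B)^2 .$$
It is essential that $\rho\le Bs^{O(1)}$ is only linear in $B$.

Level $j$ has two *registers* $a_j^0,a_j^1$ and an *output* $o_j$, all in $[-1,1]^m$. For $c\in\{0,1\}$ let
$$f_j^c=\hat g_j(a_j^c,o_{j+1})+\frac c2+\Lambda\|a_j^c\|^2+\beta\langle o_j,\mathrm{rd}(a_j^c)\rangle+\alpha\langle a_j^{1-c},\hat\pi_j(o)\rangle .$$
Thus $f_j^c$ scores register $c$, copies it to the output, and writes the proposal into the other register. The use of two copies that take turns goes back to Krentel [13] and to Schäffer and Yannakakis [18].

We would like to maximize $\sum_j\rho^j\max(f_j^0,f_j^1)$. The geometry will also allow a level to take the *average* of its two functions, and such a level disturbs the levels far below it. We therefore consider
$$W_z=\sum_{j=1}^L\rho^j\,(U_j+z_jV_j),\qquad z\in\{0,\tfrac12,1\}^L, \tag{2.1}$$
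with $U_j=f_j^0$ and $V_j=f_j^1-f_j^0$. Let $J(z)$ be the largest $j$ with $z_j=\frac12$, or $1$ if there is none.

**Definition 2.2** *Consider a function of the form (2.1), whose variables range over $[-1,1]$ and are assigned to levels. A pair $(x,z)$ is* $\eta$-critical at level $j$ *if the following hold.*

*(a) If $z_j>0$ then $V_j(x)\ge-\eta$, and if $z_j<1$ then $V_j(x)\le\eta$.*

*(b) For each variable $x_i$ of level $j$, if $x_i<1$ then $\partial_iW_z(x)\le\eta\rho^j$, and if $x_i>-1$ then $\partial_iW_z(x)\ge-\eta\rho^j$.*

**Lemma 2.3** *If $(x,z)$ is $\eta$-critical for $W$ at all levels $j\ge J(z)$, then $o_1\in\{\pm1\}^m$ and $o_1$ is a solution.*

*Proof.* We first show, for $j=L,\dots,1$, that $z_j\ne\frac12$ and $o_j\in\{\pm1\}^m$. Suppose this holds above $j$. Then $j\ge J(z)$, so the pair is critical at level $j$.

Let $f_j^c$ have weight at least $\frac12$ in $(1-z_j)f_j^0+z_jf_j^1$. If a coordinate $a$ of $a_j^c$ is not $\pm1$, then (b) gives
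$$\Lambda|a|\le\Gamma B+6\beta+\alpha+\eta\le2\Gamma B .$$
So $a_j^c$ is within $2\Gamma B/\Lambda$, in each coordinate, of a vector $\bar a\in\{-1,0,1\}^m$. Rounding to $\bar a$ changes $\hat g_j$ by at most $1/500$ and the term $\Lambda\|a_j^c\|^2$ by at most $1/250$. The last two terms of $f_j^c$ are at most $1/100$ each in absolute value. Hence
$$\Big|\,f_j^c-g_j(\mathrm{rd}(\bar a),o_{j+1})-\frac c2-\Lambda\|\bar a\|^2\Big|\le0.03 . \tag{2.2}$$
If $z_j=\frac12$, this applies to both registers. Then $V_j$ is within $0.06$ of $\mathbb Z+\frac12$, which contradicts (a). So $z_j=c$ for some $c\in\{0,1\}$.

Now differentiate $\rho^{-j}W_z$ with respect to a coordinate of $o_j$. The copying term contributes at least $0.9\beta$ in absolute value, with the sign of the corresponding coordinate of $\mathrm{rd}(\bar a)$. The other contributions, from levels $j+1$, $j$ and $j-1$, total at most
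$$\rho\alpha\Gamma+\alpha\Gamma+(\Gamma B+\alpha\Gamma)/\rho\le\beta/5 .$$
By (b), $o_j=\mathrm{rd}(\bar a)\in\{\pm1\}^m$. This completes the induction.

Fix a level $j$, and let $c=z_j$. All outputs are Boolean, so $\hat\pi_j(o)=\pi_j(o)$. The gradient of $\rho^{-j}W_z$ with respect to $a_j^{1-c}$ is $\alpha\pi_j(o)$, and $\eta<\alpha$. Hence $a_j^{1-c}=\pi_j(o)$. Together with (2.2), this gives
$$f_j^{1-c}\ge g_j(\pi_j(o),o_{j+1})+\Lambda m-0.03,\qquad f_j^c\le g_j(o_j,o_{j+1})+\Lambda m+0.53 .$$
By (a), $f_j^c\ge f_j^{1-c}-\eta$. Scores are integers, so the hypothesis of Lemma 2.2 holds. ∎

**2.3 Lowering the Degree.** Next we make the gates into variables and enforce their equations by quadratic penalties. This is a standard device; see, e.g., Fearnley *et al.* [7].

Both $U_j$ and $V_j$ are polynomials of bounded degree in the inputs $x$ and the gate values of level $j$. Add one more gate to level $j$, computing $V_j/Q$. Here $Q=O^*(1)$ is an integer, large enough that the absolute values of the coefficients of this gate sum to at most $1$, and that its value lies in $[-1,1]$ whenever its arguments lie in $[-2,2]$.

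For each gate of level $j$ introduce a variable of level $j$ with range $[-2,2]$. Formally it is twice a variable with range $[-1,1]$. Let $y$ be the vector of these variables, $v_j$ the variable of the added gate, and $G(x,y)$ the vector of gate polynomials. Define $\widetilde W$ as in (2.1), with
$$\widetilde U_j=U_j(x,y)-\tfrac K2\|y-G(x,y)\|^2,\qquad \widetilde V_j=Qv_j .$$
The polynomial $\widetilde U_j$ has bounded degree and $s^{O(1)}$ monomials. It involves only variables of levels $j-1$, $j$ and $j+1$.

**Lemma 2.4** *There are $K,1/\eta'=O^*(1)$ such that every pair that is $\eta'$-critical for $\widetilde W$ at all levels $j\ge J(z)-1$ becomes, after dropping the gate variables, $\eta$-critical for $W$ at all levels $j\ge J(z)$.*

*Proof.* Fix a level $j\ge J(z)-1$. Let $H=U_j(x,y)+z_jQv_j$ and $\nu=K(y-G)$, and let $G_x,G_y$ be the Jacobians of $G$. The gradient of $\rho^{-j}\widetilde W_z$ in $y$ is $\nabla_yH-\nu+G_y^{\mathsf T}\nu$.

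All entries of $G$ lie in $[-1,1]$. So if an entry of $y$ equals $\pm2$, the corresponding entry of $\nu$ has the same sign. Thus, on the boundary as well as in the interior, (b) gives the entrywise inequality
$$|\nu|\le|\nabla_yH|+|G_y|^{\mathsf T}|\nu|+\eta' .$$
The matrix $|G_y|$ has bounded row sums and is nilpotent of index $O(\log s)$. Iterating the inequality gives $\|\nu\|=O^*(1)$, independently of $K$.

Hence $\|y-G\|=O^*(1/K)$. For large $K$, the vector $y$ is therefore interior. By induction on the depth, it is within $O^*(1/K)$ of the true gate values at $x$. In particular $\widetilde V_j=V_j(x)+O^*(1/K)$.

As $y$ is interior, (b) gives $\nu=(I-G_y^{\mathsf T})^{-1}\nabla_yH+O^*(\eta')$. The gradient of $\widetilde U_j+z_j\widetilde V_j$ in $x$ is then
$$\nabla_xH+G_x^{\mathsf T}\nu=\nabla_xH+G_x^{\mathsf T}(I-G_y^{\mathsf T})^{-1}\nabla_yH+O^*(\eta') .$$
At the true gate values, the main term is the chain rule for $\nabla(U_j+z_jV_j)$. So the two gradients differ by $O^*(\eta'+1/K)$. A variable of level at least $J(z)$ occurs only in terms of level at least $J(z)-1$, and the lemma follows. ∎

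**2.4 Switches.** A *switch* is a pair $(y,b)$ of a vector and a threshold. It is meant to add $y$ to a common vector $\theta$ exactly when $\langle y,\theta\rangle>b$. The next lemma forces every stable clustering to operate a given family of switches.

**Lemma 2.5** *Let $N$ and $1/\varepsilon\ge2$ be powers of two. Suppose we are given at most $N$ switches $(y_u,b_u)$ in $\mathbb R^d$, with $\|y_u\|\le1$ and $|b_u|\le N$, and a vector $\theta_0$ with $\|\theta_0\|\le N$. There is a multiset of $N(d/\varepsilon)^{O(1)}$ points in $\mathbb R^{d+2}$ such that every stable 2-clustering determines states $\sigma_u\in\{0,\frac12,1\}$, equal for equal switches, and a number $\lambda\in[1-\varepsilon,1+\varepsilon]$, with the following property. Put*
$$\theta=\theta_0+\sum_u\sigma_uy_u,\qquad \tau=\varepsilon\cdot\#\{u:\sigma_u=\tfrac12\}.$$
*Then $\sigma_u=1$ if $\langle y_u,\theta\rangle-\lambda b_u>\tau$, and $\sigma_u=0$ if $\langle y_u,\theta\rangle-\lambda b_u<-\tau$. The vector $\theta$ can be read from the centers, up to a positive factor.*

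*Proof.* Let $A=N/\varepsilon$ and $D=d+1$. In $\mathbb R^D$ put $\bar y_u=(y_u,-b_u/A)$ and $v=2(\theta_0,A)+\sum_u\bar y_u$. Then $\|\bar y_u\|\le2$ and $\|v\|\le4A$. We write points as pairs in $\mathbb R\times\mathbb R^D$ and call the first coordinate the *height*. Let $r$ be least such that $H=\varepsilon(3/2)^r>20D^2$. There are four kinds of points.

1. *Small points:* $\pm(0,\bar y_u)$ for each switch, and $2A$ copies of each of $\pm(1,v/2A)$. There are at most $5A$ small points.
2. *Guards:* $10A$ copies of each of the $2D$ points $(2,\pm6D\,e_i)$.
3. *Counterweights:* $20AD$ copies of $(-2,0)$.
4. *Axis points:* $4^{r-t}M$ copies of each of $(\pm\varepsilon(3/2)^t,0)$, for $t=0,\dots,r$.

The points sum to zero and have norm at most $H$. At most $45AD$ of them are not axis points. Put $\zeta=\varepsilon/(10H)$ and $M=\lceil90ADH/\zeta\rceil$. The total number of points is then $N(d/\varepsilon)^{O(1)}$.

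Consider a stable clustering $(S_+,S_-)$, with centers $c_\pm$ and sizes $n_\pm$. Its clusters are cut out by a closed halfspace and the complementary open halfspace. In particular, equal points lie in the same cluster.

*Both clusters contain axis points.* Suppose all axis points lie in $S_-$. Then so do the counterweights. The small points lie in the convex hull of the guards and $(-H,0)$, because the section of this hull at any height in $[-1,1]$ is an $\ell_1$-ball of radius at least $3D$. As $S_+$ is nonempty, it must contain a guard, and hence at least $10A$ guards. So $c_+$ has height at least $(20A-5A)/15A=1$, and $\|c_+\|^2\le40D^2$. The squared distance from $(H,0)$ to $c_+$ is at most $H^2-2H+40D^2<H^2$. But $c_-$ has negative height, since the points sum to zero. So $(H,0)$ is closer to $c_+$ than to $c_-$, a contradiction.

*The axis is cut at the origin.* Each cluster has at least $M$ axis points, so its center is within $\zeta$ of the centroid of its axis points. Suppose the cut falls between consecutive heights $h>0$ and $3h/2$; the negative case is symmetric. The axis points above the cut have mean height between $3h/2$ and
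$$\frac{3h}2\cdot\frac{\sum_{i\ge0}(3/8)^i}{\sum_{i\ge0}(1/4)^i}=\frac{3h}2\cdot\frac65=1.8\,h .$$
Those below have negative mean height. So $(h,0)$ is at distance at least $h-\zeta$ from its own center and at most $0.8h+\zeta$ from the other. This contradicts stability, since $h\ge\varepsilon$.

Thus, after naming the clusters suitably, $c_\pm$ is within $\zeta$ of $(\pm\xi,0)$ for some $\xi\in[\varepsilon,1.2\varepsilon]$. For a point $x$ of height $h$, it follows that $\|x-c_-\|^2-\|x-c_+\|^2$ is within $\varepsilon$ of $4h\xi$. So all points of nonzero height are assigned by the sign of their height.

*The switches.* Let $\sigma_u=1$ if $(0,\bar y_u)\in S_+$ and $(0,-\bar y_u)\in S_-$. Let $\sigma_u=0$ in the opposite case, and $\sigma_u=\frac12$ if the two points are together. Let $\Sigma$ be the sum of $S_+$, which is half the difference of the sums of $S_+$ and $S_-$. Its $\mathbb R^D$-part is
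$$v+\sum_u(2\sigma_u-1)\bar y_u=2(\theta,\lambda A),\qquad\text{where }\lambda=1-\sum_u\sigma_ub_u/A^2 .$$
Here $|\lambda-1|\le N^2/A^2\le\varepsilon$. Since $c_\pm=\pm\Sigma/n_\pm$, the vector $\theta$ can be read from $c_+$ up to a positive factor, and the bisector of the centers is
$$\langle x,\Sigma\rangle=\tfrac12\|c_+\|\,\|c_-\|\,(n_--n_+) .$$
Only switches in state $\frac12$ contribute to $n_--n_+$, each by $\pm2$. So the right side is at most $2\tau$ in absolute value. At $x=\pm(0,\bar y_u)$ the left side equals $\pm2(\langle y_u,\theta\rangle-\lambda b_u)$, which proves the lemma. ∎

**2.5 The Point Set.** It remains to express the gradient of $\widetilde W$ by switches. A row of switches with a common vector plays the role of the one-dimensional construction of [9], in which each point that changes sides moves the boundary just about far enough to reach the next point.

**Lemma 2.6** *There is a multiset of $O^*(\rho^{L/2})$ points in dimension $s^{O(1)}$ such that every stable 2-clustering determines a pair $(x,z)$ that is $\eta'$-critical for $\widetilde W$ at all levels $j\ge J(z)-1$. The signs of the coordinates of $x$ can be read from the centers.*

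*Proof.* Here $x$ denotes all variables of $\widetilde W$, scaled to $[-1,1]$. Let $\omega$ be a large power of two, to be chosen last. The factors hidden by $O^*$ in this proof do not depend on $\omega$. Put
$$\mu_j=\omega\rho^{j/2},\qquad w_j=\omega^2\rho^{j/2},\qquad \varepsilon=\omega^{-2} .$$
The vector $\theta$ has one coordinate $\theta_i$ for each variable $x_i$. We write $j(i)$ for the level of $x_i$.

*Convex pieces.* For a monomial $c\,x_{i_1}\cdots x_{i_q}$ with $q\ge1$ and for $e\in\{\pm1\}^q$, let $\ell_e=\sum_re_rx_{i_r}$. Polarization gives, for any $C$,
$$c\,x_{i_1}\cdots x_{i_q}=\sum_e\Big(\frac{c\,e_1\cdots e_q}{2^q\,q!}\,\ell_e^q+C\ell_e^2\Big)-2^qC\sum_rx_{i_r}^2 .$$
For a suitable $C=O(|c|)$, each summand is a convex function of $\ell_e\in[-q,q]$. So, up to a constant, $\widetilde U_j$ is a sum of $s^{O(1)}$ convex *pieces* $\psi(\ell(x))$, minus $\frac12\sum_i\kappa_{ij}x_i^2$ with $\kappa_{ij}\ge0$. All of $\psi'$, $\psi''$ and $\kappa_{ij}$ are $O^*(1)$. Put
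$$\kappa_i=\sum_j\kappa_{ij}\,\mu_jw_j/w_{j(i)}=O^*(\mu_{j(i)}).$$

*Rows.* A *row* of level $j$ is specified by a vector $y$ and a nondecreasing 1-Lipschitz function $\gamma$ that is constant on each side of an interval $[-O(w_j),O(w_j)]$. For every integer $t\in(\min\gamma,\max\gamma]$, the row has a switch $(y,b_t)$. Its threshold $b_t$ is a multiple of $\frac14$ within $\frac14$ of a point of that interval where $\gamma=t$. The row also adds $\lfloor\min\gamma\rfloor\,y$ to $\theta_0$. Its thresholds are at least $\frac12$ apart. So under the conclusion of Lemma 2.5, only $O(1+\tau)$ of its switches are in state $\frac12$, and its total contribution to $\theta$ is
$$\big(\gamma(\langle y,\theta\rangle)+O(1+\tau+\varepsilon w_j)\big)\,y . \tag{2.3}$$

We use the following switches.

1. For each variable $x_i$, of level $j$, a row with vector $e_i$ and $\gamma(u)=w_j\,\mathrm{clip}(u/(w_j+\kappa_i))$. Here $\mathrm{clip}$ truncates to $[-1,1]$.
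2. For each piece $\psi(\sum_i\ell_ix_i)$ of level $j$, a row with vector $y=(\ell_iw_j/w_{j(i)})_i$ and $\gamma(u)=\mu_j\psi'(u/w_j)$ for $|u|\le qw_j$. This function is 1-Lipschitz when $\omega$ is large.
3. For each level $j$, a *stack* of $2Q\mu_j$ copies of the switch $(e_i,0)$, where $v_j=2x_i$.

There are $O^*(w_L)$ switches, and their thresholds and $\|\theta_0\|$ are $O^*(w_L)$. The vectors have norm at most a power of two $R=O^*(1)$. We apply Lemma 2.5 after dividing all vectors by $R$ and all thresholds by $R^2$. In the original scale this only multiplies $\tau$ by $R^2$.

*Criticality.* Given a stable clustering, let $z_j$ be the common state of the stack of level $j$, let $J=J(z)$, and let
$$x_i=\mathrm{clip}\big(\theta_i/(w_{j(i)}+\kappa_i)\big).$$
Counting the switches in state $\frac12$ gives $\tau=\varepsilon\,O^*(1+\tau+\mu_J)$. For large $\omega$ this means $\tau=O^*(\varepsilon\mu_J)$. So at all levels $j\ge J-3$, the error in (2.3) is $O^*(\mu_j/\omega)$.

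Let $x_i$ have level $j\ge J-3$, and let $F_i$ be the contribution to $\theta_i$ of everything except its own row. Then $|F_i|=O^*(\mu_j)$, and
$$\theta_i=w_jx_i+F_i+O^*(\mu_j/\omega). \tag{2.4}$$
In particular $\theta_i/w_j=x_i+O^*(1/\omega)$. For a piece of level $l\ge J-2$, we thus have $\langle y,\theta\rangle/w_l=\ell(x)+O^*(1/\omega)$, and its row contributes $\mu_l\big(\psi'(\ell(x))+O^*(1/\omega)\big)y$.

Now let $j\ge J-1$. Sum over the pieces that contain $x_i$ and, if there is one, its stack. Since $\mu_lw_l/w_j=\mu_j\rho^{l-j}$, we get
$$F_i-\kappa_ix_i=\mu_j\big(\rho^{-j}\,\partial_i\widetilde W_z(x)+O^*(1/\omega)\big).$$
By (2.4), the left side equals $\theta_i-(w_j+\kappa_i)x_i$ up to $O^*(\mu_j/\omega)$. By the definition of $x_i$, this difference is nonpositive if $x_i<1$ and nonnegative if $x_i>-1$. This proves (b) with tolerance $O^*(1/\omega)$.

For (a), let $v_j=2x_i$. If $z_j>0$ then $\theta_i\ge-\tau$, and so $\widetilde V_j\ge-2Q\tau/w_j\ge-O^*(1/\omega)$. The case $z_j<1$ is symmetric.

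A sufficiently large $\omega=(Bs)^{O(1)}$ makes both tolerances smaller than $\eta'$. The number of points is then $\rho^{L/2}(Bs)^{O(1)}$. ∎

**Theorem 2.1** *Fix $\delta>0$. A local search instance of size $s$ and range $T$ can be transformed, in time $T^{1/2+\delta}s^{O(1)}$, into a multiset of $n\le T^{1/2+\delta}s^{O(1)}$ points in dimension $s^{O(1)}$, such that a solution can be read from the centers of any stable 2-clustering. The points have integer coordinates of $O(\log n)$ bits and lie on $s^{O(1)}$ explicitly given lines. The hidden constants depend only on $\delta$.*

*Proof.* Apply Lemma 2.1, and pad the circuits so that $s$ is large. We have $\rho\le Bs^C$ for an absolute constant $C$. Let $B$ be the least power of two above $s^{C/\delta}$. Then $\rho\le B^{1+\delta}$, and so $\rho^{L/2}\le(BT)^{(1+\delta)/2}$. Lemmas 2.6, 2.4 and 2.3 give the point set and the solution.

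Each threshold is found by binary search in time $s^{O(1)}$. All coordinates are dyadic numbers of $O(\log n)$ bits, and we scale them to integers. The points of a row lie on two lines, and $s^{O(1)}$ more lines cover the remaining points. ∎

## 3 A Quadratic Lower Bound for All Algorithms

By Theorem 2.1, an $n^{2-\delta}d^{O(1)}$ algorithm for stable 2-clusterings would solve *every* local search instance in time $T^{1-\Omega(\delta)}s^{O(1)}$. We now show that this contradicts standard assumptions. The passage from verifiable computation to local search is due to Bitansky and Gerichter [4]; we only keep track of the exponent.

The (randomized) *Strong Exponential Time Hypothesis*, or SETH [10], states that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $v$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)v})$.

Our second assumption is the existence of *incrementally verifiable computation*, a notion due to Valiant [19]. A *statement* asserts that a deterministic machine goes from configuration $C_0$ to configuration $C$ in $t$ steps. In this section $\lambda$ is a security parameter, and machines and configurations have at most $\lambda$ bits.

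**Definition 3.1** *An* IVC scheme *consists of a randomized algorithm that generates a public key, and deterministic algorithms* Verify *and* Update *that use the key. All three run in time $\lambda^{O(1)}$, and proofs have a fixed length $\lambda^{O(1)}$. For every polynomial bound on $t$ in terms of $\lambda$, the following hold except with negligible probability over the key.*

*(i) A fixed initial proof is accepted for $t=0$ and $C=C_0$.*

*(ii) Given any accepted proof of a true statement,* Update *returns an accepted proof of the true statement for $t+1$.*

*(iii) Any given polynomial-size adversary fails to produce an accepted proof of a false statement.*

Paneth and Pass [16] construct such a scheme from the Learning with Errors assumption.

**Theorem 3.1** *Assume SETH and the existence of an IVC scheme. Then for no $\delta>0$ is there a bounded-error algorithm that finds a stable 2-clustering of $n$ points in $\mathbb Z^d$, with coordinates of $O(\log n)$ bits, in time $n^{2-\delta}d^{O(1)}$. This remains true if the algorithm may perform a $k$-MEANS step from any pair of centers in unit time.*

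*Proof.* Suppose there is such an algorithm, with $\delta\le1$. Given a $q$-CNF formula with $v$ variables, take a machine that tries all assignments, records the answer and then idles. It needs $T=2^vv^{O(1)}$ steps and $v^{O(1)}$ space. Let $\lambda=\lceil T^\gamma\rceil$, for a small constant $\gamma>0$, and generate a key.

Define a local search instance on triples $(t,C,\Pi)$. The objective is $t+1$ if $t\le T$ and $\Pi$ is an accepted proof that the machine reaches $C$ in $t$ steps. Otherwise the triple is *rejected* and the objective is $0$. The successor of a rejected triple is the initial triple. The successor of an accepted triple with $t<T$ is obtained by one step of the machine and one call to Update. An accepted triple with $t=T$ is its own successor. The size is $s=\lambda^{O(1)}$ and the range is $T+2$. By (i) and (ii), every solution is accepted, and it either has $t=T$ or proves a false statement.

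Apply Theorem 2.1 with parameter $\delta/8$. Sort the points along each of the $s^{O(1)}$ lines and compute prefix sums. A $k$-MEANS step can then be simulated in time $s^{O(1)}$, by one binary search per line. Since $(\frac12+\frac\delta8)(2-\delta)\le1-\frac\delta4$, the assumed algorithm yields a solution in time $T^{1-\delta/4}s^{O(1)}$. For small enough $\gamma$, independent of $q$, this is $O(2^{(1-\delta/5)v})$.

The whole procedure runs in time polynomial in $\lambda$. By (iii), it returns an accepted proof of a false statement with negligible probability. So, with bounded error, it returns the true configuration at time $T$, which decides the formula. This contradicts SETH. ∎

**Remark 1.** The second sentence of Theorem 3.1 makes it a lower bound on iterations as well. Consider any method that drives $k$-MEANS steps, using any seeding, restarts or extrapolation of the centers. If its other work takes time $n^{2-\delta}d^{O(1)}$, then it cannot always finish within $n^{2-\delta}d^{O(1)}$ steps.

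## 4 An Upper Bound for Arbitrary Point Sets

We assume that $n\ge8$ and that $X$ has more than $k$ distinct points. Our starting point is the observation of [9] that reassigning a single point lowers the cost substantially. The obstacle to a quadratic running time is the search for such a point. As in Elkan's implementation of the method [6], we ignore points far from the boundaries until the centers have moved enough. What makes this provably fast is that if too many points are near the boundaries, then moving a group of them lowers the cost, even when none of them is misclassified.

The *slack* of $x\in S_i$ is $\min_{j\ne i}\|x-c_j\|-\|x-c_i\|$. If all slacks are positive, the clustering is stable. A *move* transfers a proper subset $A$ of a cluster $S_i$ to another cluster $S_j$. Let $n_i',n_j'$ be the new sizes, and put $u=\sum_{x\in A}(x-c_i)$ and $v=\sum_{x\in A}(x-c_j)$. The two centers travel distances $\|u\|/n_i'$ and $\|v\|/n_j'$. Serving a set $S$ from a point at distance $r$ from its centroid costs an extra $|S|r^2$. Hence the *gain* of the move, that is, the decrease in cost, is
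$$\frac{\|u\|^2}{n_i'}+\frac{\|v\|^2}{n_j'}-\sum_{x\in A}\big(\|x-c_j\|^2-\|x-c_i\|^2\big). \tag{4.1}$$

**Definition 4.1** *A move is* $t$-good *if its gain is at least $t$ and the total distance traveled by the centers is at most twice its gain.*

In the next two lemmas, the centers are pairwise at distance at least $1$. For $x\in S_i$, we let $c_j$ be the nearest other center and write $a=\|x-c_i\|$ and $b=\|x-c_j\|$. Thus $a+b\ge1$.

**Lemma 4.1** *If $x$ has nonpositive slack, then moving $x$ to $S_j$ is $(1/n)$-good. If $b<1/4$, the move is $(1/2)$-good.*

*Proof.* We have $a\ge b$, so $a\ge1/2$ and $S_i\ne\{x\}$. By (4.1), the gain is
$$\frac{a^2}{n_i'}+\frac{b^2}{n_j'}+a^2-b^2\ \ge\ a^2\Big(\frac1{n_i'}+\frac1{n_j'}\Big)\ \ge\ \frac1n .$$
The centers travel at most $a(1/n_i'+1/n_j')$, which is at most twice the gain. If $b<1/4$, then $a>3/4$ and $a^2-b^2>1/2$. ∎

**Lemma 4.2** *Let $1/(2n)\le t\le1/8$. Given a list of more than $64k^2d^3nt$ points of slack at most $4t$, a $t$-good move of listed points can be found in $O(kd)$ time per listed point.*

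*Proof.* If some listed point has $b<1/4$, use Lemma 4.1. Otherwise every listed point has $b\ge1/4$ and $a\ge(1-4t)/2\ge1/4$.

Classify the points by the pair $(i,j)$, and by the position and sign of the coordinate of largest absolute value in each of $x-c_i$ and $x-c_j$. There are at most $4k^2d^2$ classes, so some class $A$ has $|A|\ge16dnt\ge8d$. For this class,
$$\|u\|\ge\frac1{\sqrt d}\sum_Aa\ge1,\qquad \|v\|\ge\frac1{\sqrt d}\sum_Ab\ge1 .$$
In particular $u\ne0$, so $A\ne S_i$.

Let $Z=\sum_A(a+b)\ge|A|$, and let $E$ be the sum of the first two terms of (4.1). Then $E\ge Z^2/(2dn)\ge8tZ$. The subtracted term is $\sum_A(b-a)(a+b)\le4tZ$. So the gain is at least $E/2\ge t$. Since $\|u\|,\|v\|\ge1$, the centers travel at most $E$. ∎

**Lemma 4.3** *Suppose the centers are pairwise at distance at least $2r$. In $O(k^3d^4n\log n)$ time, one can either lower the cost by at least $r^2/8$, or reach a stable clustering without raising the cost.*

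*Proof.* Scale so that $r=1$. The procedure IMPROVE$(t)$ receives a list that contains every point of slack at most $4t$, and acts as follows.

1. Form its own list, consisting of the received points whose slack is now at most $4t$.
2. If this list has more than $64k^2d^3nt$ points, make the move of Lemma 4.2 and return.
3. If $t\le1/n$, move a listed point of nonpositive slack as in Lemma 4.1 and return. If there is no such point, the clustering is stable, and the whole algorithm stops.
4. Otherwise call IMPROVE$(t/2)$ with its own list. If that call gained less than $t$, call it once more with the same list.

We call IMPROVE$(1/8)$ with the list $X$. By induction, a call with parameter $t$ that returns has gained at least $t$. It has moved only points of its own list, and the centers have traveled at most twice its gain.

Two conditions must be checked. First, the second call in step 4 receives a valid list. A point outside the list had slack greater than $4t$ and has not been moved. Since then the centers have traveled less than $2t$ in total, so its slack still exceeds $2t=4(t/2)$.

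Second, the centers stay separated. Whenever a move is about to be made, each active call with parameter $t$ has gained less than $t$ in its completed subcalls. The total gain so far is thus less than $\frac18+\frac1{16}+\dots=\frac14$. The centers have traveled less than $\frac12$, and are pairwise at distance at least $1$.

There are at most $1/(8t)$ calls with parameter $t$. Except for the top call, each receives $O(k^2d^3nt)$ points and spends $O(kd)$ time on each. Summing over the $O(\log n)$ values of $t$ gives the bound. ∎

Close centers are removed by merging and splitting clusters, a heuristic as old as ISODATA [3]. Let $H_n=\sum_{i=1}^n1/i$.

**Lemma 4.4** *Let a clustering have cost $\phi$, and put $r^2=\phi/(4kdnH_n)$. If two centers are at distance less than $2r$, a $k$-clustering of cost at most $\phi-nr^2$ can be found in $O(nd+n\log n)$ time.*

*Proof.* Merge the two clusters, of sizes $n_i$ and $n_j$. This raises the cost by at most $4r^2n_in_j/(n_i+n_j)\le nr^2$. Now some cluster and some coordinate have a sum of squared deviations $V\ge\phi/(kd)$. Sort these deviations as $v_1\ge v_2\ge\cdots$, and let $G$ be the largest gain of splitting the cluster into a prefix and a suffix of this order.

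If $v_i>0$, splitting off the first $i$ points gains at least $iv_i^2$. So $v_i^2\le G/i$. The negative deviations are symmetric, and hence $V\le2GH_n$. Thus $G\ge2nr^2$, and we make the best split. ∎

**Theorem 4.1** *A stable $k$-clustering of $X$ can be computed deterministically with $O(k^4d^5n^2\log^3n)$ arithmetic operations. If a $k$-clustering is supplied, the output costs no more than it does.*

*Proof.* Choose $k$ points by farthest-first traversal [8], and assign every point to the nearest of them. If $R$ is the covering radius, this clustering costs at most $nR^2$. There are $k+1$ points at pairwise distance at least $R$, so every $k$-clustering costs at least $R^2/2$. Start from this clustering, or from the supplied one if it is cheaper.

In each round, compute $r$ as in Lemma 4.4 and apply either that lemma or Lemma 4.3. Every round but the last multiplies the cost by at most $1-1/(32kdnH_n)$. The cost can fall by a factor of at most $2n$ in total. So there are $O(kdn\log^2n)$ rounds. ∎

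**Remark 2.** Centers are coordinate sums divided by cluster sizes, and accumulated gains are differences of two costs. Each test involves a constant number of square roots, which can be removed by squaring. On the inputs of Theorem 3.1, all numbers therefore have $O(\log nd)$ bits, and the two bounds hold in the same model.

## 5 Conclusions

We showed that a stable clustering can always be reached in nearly quadratic time, and that under standard assumptions the exponent cannot be lowered. The factor $n^2$ that appears in the analysis of SINGLEPNT in [9] thus belongs to the problem itself. Some questions remain.

1. Our hard instances have dimension $n^{\gamma}$, for an arbitrarily small constant $\gamma>0$. Is there a near-linear algorithm when $k$ and $d$ are fixed?
2. The instances contain repeated points, and the proof uses the fact that equal points are assigned together. Does the lower bound hold for distinct points of constant spread?
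3. We did not optimize the dependence on $k$ and $d$ in Theorem 4.1. Can it be made linear?

**5.1 Dependency on the assumptions.** Theorems 2.1 and 4.1 are unconditional, but Theorem 3.1 is not. There is a reason to expect that SETH alone does not suffice. A stable 2-clustering exists whenever the points are not all equal, and it can be guessed and checked in $O(nd)$ time. A deterministic fine-grained reduction from satisfiability would therefore give short certificates of unsatisfiability, contrary to the nondeterministic SETH of Carmosino *et al.* [5]. In our reduction, misleading stable clusterings may exist, but they are hard to find.

**5.2 Similar results.** Zhou *et al.* [21] recently proved that the quadratic query bound of gradient descent for finding stationary points is optimal already in a fixed dimension. Their result concerns functions given by an oracle. In our setting the algorithm sees the whole input, and the objective must be the $k$-means cost of an explicit point set.
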